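\documentclass[hidelinks]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Divergence of the ADAM algorithm however it is tuned:\\ a single example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One smooth nonnegative function with Lipschitz continuous gradient is exhibited on which ADAM, run with exact gradients and no regularizing constant, drives the objective to $+\infty$ for every constant stepsize $\alpha>0$ and all $\beta_1\in[0,1)$, $\beta_2\in(0,1)$. The gradients at the iterates are unbounded. This happens, for all parameter values at once, from the origin and from almost every point at which the method can be started. The same conclusion holds from the origin for the stepsizes $\alpha/(k+1)^\gamma$ with any given $\gamma\leq1/2$, and this range of exponents is optimal.
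\end{abstract}

{\small\textbf{Keywords:} ADAM algorithm, hyperparameter tuning, divergence, deterministic nonconvex optimization.}

\section{Introduction}

This paper shows that there are smooth noiseless problems on which no tuning of the ADAM algorithm \cite{KingBa15} prevents its divergence. We consider the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is bounded below and has a Lipschitz continuous gradient. With $g_k=\nabla f(x_k)$ and all operations taken componentwise, ADAM computes, for $k\geq0$,
\begin{align}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\label{adam-m}\\
v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\label{adam-v}\\
x_{k+1}&=x_k-\alpha_k\frac{m_k}{\sqrt{v_k}},\qquad \alpha_k=\frac{a_k}{(k+1)^\gamma}.\label{adam-x}
\end{align}
The exponent $\gamma\in[0,\frac12]$ is given, the usual values being $0$ and $\frac12$. The parameters to be tuned are
\[
\theta=(\alpha,\beta_1,\beta_2)\in\Theta=(0,\infty)\times[0,1)\times(0,1).
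\]
We allow any of the following three versions of the method:
\begin{itemize}
\item[(a)] $m_{-1}=g_0$, $v_{-1}=g_0^2$ and $a_k=\alpha$, as in \cite{Toin23};
\item[(b)] $m_{-1}=v_{-1}=0$ and $a_k=\alpha(1-\beta_2^{k+1})^{1/2}/(1-\beta_1^{k+1})$, the bias-corrected method of \cite{KingBa15};
\item[(c)] $m_{-1}=0$, $v_{-1}$ a given positive constant and $a_k=\alpha$, as in \cite{Zhanetal26}.
\end{itemize}
In each case $a_k-\alpha$ and its gradient in $\theta$ tend to zero geometrically, uniformly on compact subsets of $\Theta$. We call $x_0$ \emph{admissible} if the first step is defined. This is always true for (c), and means that no component of $g_0$ vanishes for (a) and (b). Since $v_k\geq\beta_2^kv_0$, every iterate is then defined and is a smooth function of $(\theta,x_0)$.

Known examples of divergence are typically built once some of the parameters have been chosen. The online examples of \cite{ReddKaleKuma18}, and those of \cite{HeilMoha26} which cover all pairs $(\beta_1,\beta_2)$, depend on this pair. It is argued in \cite{Zhanetal22,Zhanetal26} that practice proceeds in the opposite order, the problem being fixed before the method is tuned. These papers prove best-iterate guarantees for $\gamma=\frac12$ and suitable problem-dependent $(\beta_1,\beta_2)$, and give finite sums on which ADAM diverges in part of the $(\beta_1,\beta_2)$ square. Limit cycles on quadratics \cite{BockWeis19} and persistent fluctuations under noise \cite{DereGraeJent24} prevent convergence of the iterates for constant stepsizes, but do not make the objective grow without bound. The closest result to ours is that of Toint \cite{Toin23}. Using Hermite interpolation in the manner of \cite{CartGoulToin22}, he places a rise of the objective between every two consecutive iterates, where the algorithm cannot see it. His noiseless example works for all $(\beta_1,\beta_2)$, and he notes that the function values can be made to increase. It is, however, tailored to one constant stepsize, which is the period of the function. It leaves open whether, on a given function, some choice of $\theta$ always keeps ADAM under control.

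We answer this question in the negative, by constructing one function such that
\begin{equation}\label{goal}
\lim_{k\to\infty}f(x_k)=+\infty\quad\mbox{and}\quad\limsup_{k\to\infty}\|g_k\|=+\infty\qquad\mbox{for all }\theta\in\Theta.
\end{equation}
This holds for $x_0=0$ and, if $\gamma=0$, for almost every admissible $x_0$ (Theorem~\ref{main}). We borrow from \cite{Toin23} the idea of hiding the rises between the iterates. The new difficulty is that the iterates of a continuum of runs must all miss the same rises.

\section{The example}

We proceed in four steps. We first compute the speed at which a coordinate moves down a gentle slope. We then show that the ratios of eight such speeds determine $\theta$, so that the iteration count can be read from the position. This allows us to build a staircase whose rises are missed for all $\theta$ in a compact set. Finally, we exhaust $\Theta$ by a sequence of staircases, each of which is eventually removed in order to release the runs it may have trapped.

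Throughout, $\|\cdot\|$ is the Euclidean norm, ``smooth'' means $C^\infty$, and
\[
q=\frac1{1-\gamma}\in[1,2],\qquad b_k=(k+1)^{1-\gamma}.
\]

\subsection{Sliding down a slope}

Let $\xi$ be one coordinate of $x$, and let $m_k$ and $v_k$ denote, in this subsection, the corresponding components. Given a smooth positive function $\phi$, with \emph{rate} $\rho=-\phi'/\phi$, we say that $\xi$ \emph{slides} on $\phi$ from iteration $K$ if its gradient component is $-\phi(\xi_k)$ for all $k\geq K$. We then define
\[
Z_k=(\mu_k,\nu_k,r_k)=\left(\frac{-m_k}{\phi(\xi_k)},\,\frac{v_k}{\phi(\xi_k)^2},\,\frac{\xi_k}{b_k}\right),\qquad
u_k=\frac{\mu_k}{\sqrt{\nu_k}},\qquad y_k=\int_{\xi_k}^{\xi_{k+1}}\rho,
\]
and \eqref{adam-m}--\eqref{adam-x} become
\begin{equation}\label{slide}
\xi_{k+1}=\xi_k+\alpha_ku_k,\quad
\mu_{k+1}=\beta_1e^{y_k}\mu_k+1-\beta_1,\quad
\nu_{k+1}=\beta_2e^{2y_k}\nu_k+1-\beta_2.
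\end{equation}
In particular, $y_k\to0$ implies that $\mu_k\to1$ and $\nu_k\to1$.

Fix a smooth nonincreasing $\phi_0$ with $\phi_0(\xi)=1$ for $\xi\leq2$ and $\phi_0(\xi)=1/(\xi\log^2\xi)$ for $\xi\geq3$. It is integrable at $+\infty$, where its rate $\rho_0$ tends to zero. A \emph{slope} is a function
\begin{equation}\label{slope}
\phi(\xi)=\phi_0(\xi)\exp\Big(-\int_{-\infty}^\xi\eta\Big),
\end{equation}
where $\eta$ is smooth, has compact support in $(3,\infty)$, and satisfies $0\leq\eta(\xi)\leq2\xi$ there. Thus $\phi\leq\phi_0$ and $|\phi'|\leq|\phi_0'|+2$. Our first lemma says that ADAM forgets its past on a slope. The slow decay of $\phi_0$ is used to cover the case $\beta_1^2\geq\beta_2$, where the steps are not bounded a priori.

\begin{lemma}\label{forget}
Let $\theta\in\Theta$. If $\xi$ slides on a slope from iteration $K$, then $Z_k\to(1,1,q\alpha)$, whatever the values of $\xi_K$, $m_K$ and $v_K>0$.
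\end{lemma}

\begin{proof}
Put $M_k=-m_k$ and $s_k=\xi_{k+1}-\xi_k$. If $M_k\leq0$ for all $k\geq K$, then $\phi(\xi_k)\geq\phi(\xi_K)$ for these $k$ and $\liminf M_k>0$, which is absurd. Hence $M_k$ and $s_k$ are positive from some iteration on. If $\xi_k$ were bounded, we would have $y_k\to0$ and $s_k\sim\alpha_k$, contradicting $\sum_k\alpha_k=\infty$. Thus $\xi_k\to\infty$, and $\phi(\xi_k)=c/(\xi_k\log^2\xi_k)$ for some $c>0$ and all large $k$.

Now $v_{k+1}\geq\max[\beta_2v_k,(1-\beta_2)\phi(\xi_{k+1})^2]$, so that $s_{k+1}\leq C(s_k+1)$ for some constant $C$. Since $s_k\leq\xi_{k+1}$ for large $k$, the ratios $\xi_{k+2}/\xi_{k+1}$ are bounded, and $\log\xi_{k+1}/\log\xi_k\to1$. The quantity $A_k=M_k\log^2\xi_k$ therefore satisfies
\[
A_{k+1}=(\beta_1+o(1))A_k+\frac{(1-\beta_1)c}{\xi_{k+1}},
\]
and tends to zero. Hence $s_k/\xi_k\leq\alpha_kA_k/(c\sqrt{1-\beta_2})\to0$, which gives $y_k\to0$. It follows that $\mu_k,\nu_k\to1$, that $s_k\sim\alpha k^{-\gamma}$ and that $r_k\to q\alpha$.
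\end{proof}

On a slope which flattens faster, the limiting speed depends on all three parameters. Until the end of Section~\ref{stairs}, $P\subset\Theta$ is a compact box on which $\alpha$ ranges over $[\alpha_-,\alpha_+]$, and $B$ is a compact set of starting points containing the origin. We set
\[
Q=[\tfrac12,2]^2\times[\tfrac14\alpha_-,8\alpha_+]
\quad\mbox{and}\quad
R_\theta(y)=\frac{1-\beta_1}{1-\beta_1e^y}\sqrt{\frac{1-\beta_2e^{2y}}{1-\beta_2}}.
\]

\begin{lemma}\label{steady}
There exist $\lambda_*\in(0,1]$, an integer $k_*$ and, for each $\lambda\in(0,\lambda_*]$, a smooth positive function $w=w(\theta,\lambda)$ of $\theta$ in a neighbourhood of $P$, such that $y=\lambda w^q$ satisfies
\begin{equation}\label{speed}
\beta_1e^y<1,\qquad\beta_2e^{2y}<1,\qquad w=q\alpha R_\theta(y),
\end{equation}
and such that the following holds if $\theta\in P$ and $\xi$ slides from iteration $K\geq k_*$ with $Z_K\in Q$.
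\begin{itemize}
\item[(i)] If $0\leq\rho(\xi)\leq\lambda_*q\xi^{q-1}$ for $\xi\geq\xi_K$, then $Z_k$ is in the interior of $Q$ for all $k>K$.
\item[(ii)] Suppose that $\rho(\xi)=\lambda q\xi^{q-1}$ for $\xi\geq\xi_K$, and that $Z_K\in Q$ is a smooth function of $(\theta,x_0)\in P\times B$. Then, uniformly on $P\times B$,
\begin{equation}\label{limits}
r_k\to w,\qquad\nabla_\theta r_k\to\nabla_\theta w,\qquad\frac{\xi_{k+1}-\xi_k}{b_{k+1}-b_k}\to w.
\end{equation}
If $\gamma=0$, then $\xi_k-b_kw$ also converges uniformly. Its limit is continuous, and is Lipschitz in $\theta$ uniformly in $x_0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $Z=(\mu,\nu,r)\in Q$, write $u=\mu/\sqrt\nu\in[\frac13,3]$ and
\[
Y_k=(b_kr+\alpha_ku)^q-(b_kr)^q=qa_ku\int_0^1\Big(r+\frac{sa_ku}{k+1}\Big)^{q-1}ds.
\]
When $\rho(\xi)=\lambda q\xi^{q-1}$, we have $y_k=\lambda Y_k$, and \eqref{slide} reads
\[
Z_{k+1}=(I-D_k)Z_k+D_k\Phi_k(Z_k,\theta),
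\]
where $D_k=\operatorname{diag}(1,1,1-b_k/b_{k+1})$ and
\[
\Phi_k(Z,\theta)=\Big(\beta_1e^{\lambda Y_k}\mu+1-\beta_1,\;\beta_2e^{2\lambda Y_k}\nu+1-\beta_2,\;\frac{\alpha_ku}{b_{k+1}-b_k}\Big).
\]
The maps $\Phi_k$ converge in $C^1(Q\times P)$, uniformly for $\lambda\in[0,1]$. Their limit $\Phi$ is obtained by replacing $Y_k$ by $q\alpha ur^{q-1}$ and the last component by $q\alpha u$.

For $\lambda=0$, the map $\Phi(\cdot,\theta)$ sends $Q$ into its interior, and its Jacobian has norm less than one for $|Z|=\max[|\mu|,|\nu|,|r|/A]$, provided $A$ is large enough. By compactness, there are $\lambda_*$, $k_*$ and $\kappa<1$ such that, for $\lambda\leq\lambda_*$, $k\geq k_*$ and $\theta\in P$, both $\Phi_k$ and $\Phi$ send $Q$ into its interior and have Jacobians in $Z$ of norm at most $\kappa$. In the situation of (i), $0\leq y_k\leq\lambda_*Y_k$ as long as $Z_k\in Q$. As $\mu_{k+1}$ and $\nu_{k+1}$ are monotone in $y_k$, (i) follows by induction.

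The contraction $\Phi(\cdot,\theta)$ has a unique fixed point $Z_*(\theta)$, which is smooth near $P$ by the implicit function theorem. Let $w$ be its third component. The fixed-point equations are $w=q\alpha u$, $\mu(1-\beta_1e^y)=1-\beta_1$ and $\nu(1-\beta_2e^{2y})=1-\beta_2$, with $y=\lambda w^q$. They give \eqref{speed}.

In the situation of (ii), the error $\Delta_k=Z_k-Z_*$ satisfies
\begin{equation}\label{error}
\Delta_{k+1}=(I-D_k)\Delta_k+D_kF_k\quad\mbox{with}\quad|F_k|\leq\kappa|\Delta_k|+o(1),
\end{equation}
uniformly on $P\times B$. The sequence $\sup_{P\times B}|\Delta_k|$ is therefore bounded; let $\bar\Delta$ be its upper limit. For $k>l$, each component of $\Delta_k$ is a convex combination of the same components of $\Delta_l,F_l,\ldots,F_{k-1}$, the first weight being at most $b_l/b_k$. Letting $k$ and then $l$ tend to infinity gives $\bar\Delta\leq\kappa\bar\Delta$, so that $\bar\Delta=0$. Knowing this, we differentiate the recurrence and the fixed-point equation, and find that each partial derivative of $\Delta_k$ with respect to $\theta$ also satisfies a relation of the form \eqref{error}. It thus tends to zero uniformly, and \eqref{limits} follows.

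If $\gamma=0$, then $Y_k=a_ku$ does not involve $r$. The relations \eqref{error} may then be restricted to their first two components, for which $D_k$ is the identity and the $o(1)$ terms decay geometrically. Hence $\xi_{k+1}-\xi_k-w=a_ku_k-w$ and its gradient in $\theta$ tend to zero geometrically. Summing over $k$ proves the last claim.
\end{proof}

\subsection{Reading the iteration count from the position}

Choose $0<\lambda_1<\cdots<\lambda_8\leq\lambda_*$ and let
\[
W(\theta)=\big(w(\theta,\lambda_1),\ldots,w(\theta,\lambda_8)\big).
\]
A \emph{block} $z\in\R^8$ of coordinates sliding at these eight rates satisfies $z_k\approx b_kW(\theta)$. We now show that $b_k$ and $\theta$ can be recovered from this product. We use the classical fact that a nontrivial real linear combination of $N$ functions $y^ie^{c_jy}$ (with distinct real $c_j$ and $0\leq i<N_j$, where $\sum_jN_j=N$) has at most $N-1$ real zeros \cite[Part~V, Problem~75]{PolySzeg76}. We write $[z]_i$ for the components of $z$, and $[z]_1^+=\max[[z]_1,0]$.

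\begin{lemma}\label{decode}
There are Lipschitz maps $\tau:\R^8\to\R$ and $\sigma:\R^8\to\R^3$, smooth and positively homogeneous of degree one on $\{[z]_1>0\}$, such that
\begin{equation}\label{read}
\tau(bW(\theta))=b\quad\mbox{and}\quad\sigma(bW(\theta))=b\theta\qquad(b>0,\ \theta\in P).
\end{equation}
Moreover, for some constants $c_-,c_+>0$,
\begin{equation}\label{compare}
c_-[z]_1^+\leq\tau(z)\leq c_+[z]_1^+\qquad(z\in\R^8).
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi(z)=([z]_2,\ldots,[z]_8)/[z]_1$. We show that $\pi\circ W$ is an injective immersion on $P$. Note first that, for a given $\theta$, the eight numbers $y_i(\theta)=\lambda_iw(\theta,\lambda_i)^q$ are distinct, because \eqref{speed} expresses $\lambda$ as a function of $y$.

Suppose that $W(\theta)=cW(\theta')$, and put $h=c^q>0$. By \eqref{speed}, $\alpha R_\theta(hy)=c\alpha'R_{\theta'}(y)$ at the eight points $y_i(\theta')$. Squaring and clearing denominators gives
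\begin{equation}\label{ident}
A\,(1-\beta_2e^{2hy})(1-\beta_1'e^y)^2=A'\,(1-\beta_2'e^{2y})(1-\beta_1e^{hy})^2,
\end{equation}
where $A=\alpha^2(1-\beta_1)^2/(1-\beta_2)$ and $A'=c^2\alpha'^2(1-\beta_1')^2/(1-\beta_2')$. Only the exponents
\[
0,\quad1,\quad2,\quad h,\quad h+2,\quad2h,\quad2h+1,\quad2h+2
\]
occur in \eqref{ident}. There are at most eight of them, so \eqref{ident} holds for all real $y$, and hence for all complex $y$. Since $\beta_2$ and $\beta_2'$ are positive, the zeros of odd multiplicity of its two sides form the sets
\[
\frac{-\frac12\log\beta_2+\mathrm{i}\pi\Z}{h}\qquad\mbox{and}\qquad-\tfrac12\log\beta_2'+\mathrm{i}\pi\Z.
\]
Thus $h=c=1$ and $\beta_2=\beta_2'$. Cancelling the common factor then gives $A=A'$ and $\beta_1=\beta_1'$, whence $\theta=\theta'$.

Suppose next that the derivative of $W$ at $\theta$ in a direction $(\dot\alpha,\dot\beta_1,\dot\beta_2)$ equals $cW(\theta)$ for some $c\in\R$. The derivative of $y_i$ is then $qcy_i$. Taking the logarithmic derivative of $w=q\alpha R_\theta(y)$ and clearing denominators, we find that
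\[
C_0(1-\beta_1e^y)(1-\beta_2e^{2y})+\dot\beta_1e^y(1-\beta_2e^{2y})-\tfrac12\dot\beta_2e^{2y}(1-\beta_1e^y)+qcy(\beta_1e^y-\beta_2e^{2y})
\]
vanishes at the eight points $y_i(\theta)$, where
\[
C_0=\frac{\dot\alpha}\alpha-c-\frac{\dot\beta_1}{1-\beta_1}+\frac{\dot\beta_2}{2(1-\beta_2)}.
\]
This is a combination of $1$, $e^y$, $ye^y$, $e^{2y}$, $ye^{2y}$ and $e^{3y}$, so all its coefficients vanish. Those of $ye^{2y}$, $1$, $e^y$ and $e^{2y}$ give in turn $c=0$, $C_0=0$, $\dot\beta_1=0$ and $\dot\beta_2=0$. Then $\dot\alpha=0$ too.

As $P$ is compact, $\pi\circ W$ embeds a neighbourhood of $P$ in $\R^7$. A partition of unity therefore provides smooth compactly supported maps $U$ and $V$ on $\R^7$ which, for $\theta\in P$, take the values $-\log[W(\theta)]_1$ and $\theta/[W(\theta)]_1$ at $\pi(W(\theta))$. Set
\[
\tau(z)=[z]_1\,e^{U(\pi(z))}\quad\mbox{and}\quad\sigma(z)=[z]_1\,V(\pi(z))
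\]
if $[z]_1>0$, and let both be zero otherwise. These maps are continuous and have bounded derivatives on the open half-space, so they are Lipschitz. The other properties are immediate.
\end{proof}

\subsection{An invisible staircase}\label{stairs}

The next lemma plays the role of the Hermite interpolation in \cite{Toin23}.

\begin{lemma}\label{stair}
Let $\tau:\R^8\to\R$ be Lipschitz, and let $(c_l-\delta_l,c_l+\delta_l)$ be finitely many disjoint intervals. There is a constant $c_\tau>0$, depending only on $\tau$, and a smooth $S:\R^8\to[0,H]$, where $H=c_\tau\sum_l\delta_l^2$, such that $\|\nabla^2S\|\leq1$ and $\nabla S(z)=0$ unless $\tau(z)$ lies in one of the intervals. Moreover, $S(z)=0$ if $\tau(z)$ is below all the intervals and $S(z)=H$ if it is above all of them.
\end{lemma}

\begin{proof}
Let $\Lambda>0$ be a Lipschitz constant for $\tau$. Let $J_l$ be the convolution of the indicator function of $\{\tau\geq c_l\}$ with a standard mollifier of radius $\delta_l/(2\Lambda)$. Then $J_l=0$ where $\tau<c_l-\frac12\delta_l$, $J_l=1$ where $\tau>c_l+\frac12\delta_l$, and $\|\nabla^2J_l\|\leq C\Lambda^2/\delta_l^2$ for an absolute constant $C$. The derivatives of different $J_l$ have disjoint supports, so we may take $c_\tau=1/(C\Lambda^2)$ and $S=c_\tau\sum_l\delta_l^2J_l$.
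\end{proof}

When the starting point varies, some runs do land on a rise. We deal with this by using four blocks, one more than the number of parameters.

\begin{lemma}\label{climb}
Consider four blocks $z^1,\ldots,z^4$ whose $i$-th coordinates slide from iteration $K$ as in Lemma~\ref{steady}(ii) with $\lambda=\lambda_i$. Let $X>0$ and $j\geq1$. There exist $H\geq j$, $X'>X$, a set $E\subset B\setminus\{0\}$ and smooth functions $S^1,\ldots,S^4:\R^8\to[0,H]$ such that
\begin{itemize}
\item[(i)] $\|\nabla^2S^p\|\leq1$, $S^p(z)=0$ if $[z]_1\leq X$, and $S^p(z)=H$ if $[z]_1\geq X'$;
\item[(ii)] for each $\theta\in P$ and $x_0\in B\setminus E$, there is a $p$ such that $\nabla S^p(z_k^p)=0$ for all $k\geq K$;
\item[(iii)] if $\gamma=0$, the Lebesgue measure of $E$ is at most $2^{-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $\gamma=0$, so that $b_k=k+1$. By Lemma~\ref{steady}(ii), $z^p_k-b_kW(\theta)$ converges uniformly to some $\zeta^p(\theta,x_0)$. The homogeneity of $\tau$, \eqref{read} and a Taylor expansion at $W(\theta)$ give, uniformly on $P\times B$,
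\begin{equation}\label{phase}
\tau(z_k^p)=k+1+\vartheta^p(\theta,x_0)+o(1),\qquad\mbox{where}\quad\vartheta^p=\nabla\tau(W(\theta))^T\zeta^p.
\end{equation}
The phases $\vartheta^p$ are continuous, and Lipschitz in $\theta$ uniformly in $x_0$.

Let $\delta\in(0,\frac16)$, and draw offsets $d_1,\ldots,d_4$ independently and uniformly in $[0,1]$. Let $E$ be the compact set of those $x_0\in B$ for which some $\theta\in P$ satisfies
\[
\dist(\vartheta^p(\theta,x_0)-d_p,\Z)\leq2\delta\quad\mbox{for }p=1,\ldots,4.
\]
We can divide $P$ into at most $C\delta^{-3}$ boxes on each of which every $\vartheta^p(\cdot,x_0)$ varies by at most $\delta$, with $C$ independent of $\delta$ and $x_0$. The probability that a given $x_0$ lies in $E$ is therefore at most $C\delta^{-3}(6\delta)^4=O(\delta)$. Apply Fubini's theorem with the sum of the Lebesgue measure on $B$ and the unit mass at the origin. For small $\delta$, it provides offsets for which $E$ has measure at most $2^{-j}<1$. We fix these, so that (iii) holds and $0\notin E$.

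By \eqref{phase}, there is an index $\bar K\geq K$ with the following property: for each $\theta\in P$ and $x_0\in B\setminus E$, some $p$ satisfies $\dist(\tau(z_k^p)-d_p,\Z)>\delta$ for all $k\geq\bar K$. Let $S^p$ be given by Lemma~\ref{stair} for the intervals of half-width $\delta$ centred at $l+d_p$, $l_0\leq l\leq l_1$. We take $l_0$ so large that these intervals lie above $c_+X$ and above all values of $\tau(z_k^p)$ for $K\leq k<\bar K$ and $(\theta,x_0)\in P\times B$. We then take $l_1$ so large that $H\geq j$. This gives (ii), and (i) follows from \eqref{compare}.

Suppose now that $\gamma>0$. We take $E=B\setminus\{0\}$ and only use the first block, whose iterates for $x_0=0$ we denote by $z_k(\theta)$. For $k\geq l$ and $\theta,\theta'\in P$, put
\[
D=b_k-b_l+b_l\|\theta-\theta'\|.
\]
Since $\tau$ and $\sigma$ are Lipschitz and $P$ is bounded, \eqref{read} implies that $D\leq C\|b_kW(\theta)-b_lW(\theta')\|$ for some constant $C$. On the other hand, $z_k(\theta)-z_l(\theta')$ differs from $b_kW(\theta)-b_lW(\theta')$ by
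\[
\sum_{i=l}^{k-1}\big[z_{i+1}(\theta)-z_i(\theta)-(b_{i+1}-b_i)W(\theta)\big]
+b_l\Big[\Big(\frac{z_l}{b_l}-W\Big)(\theta)-\Big(\frac{z_l}{b_l}-W\Big)(\theta')\Big].
\]
By \eqref{limits} and the convexity of $P$, this has norm at most $D/(2C)$ when $l$ is at least some $\bar K\geq K$. Hence
\[
|b_k-b_l|\leq2C\|z_k(\theta)-z_l(\theta')\|\qquad(k,l\geq\bar K,\ \theta,\theta'\in P).
\]
The rule $\tilde\tau(z_k(\theta))=b_k$ $(k\geq\bar K)$ thus defines a Lipschitz function on a subset of $\R^8$. Like any such function, it has a Lipschitz extension to $\R^8$ \cite{McSh34}. We truncate the extension between $[z]_1^+/(8\alpha_+)$ and $4[z]_1^+/\alpha_-$. This does not change the prescribed values because $Z_k\in Q$, and it makes $\tilde\tau$ satisfy \eqref{compare}. We now apply Lemma~\ref{stair} to $\tilde\tau$ and the intervals $(b_l,b_{l+1})$, $l_0\leq l\leq l_1$, and use the resulting function for all four $S^p$. The index $l_0$ is chosen as before. The choice of $l_1$ is possible because $\sum_l(b_{l+1}-b_l)^2=\infty$ for $\gamma\leq\frac12$.
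\end{proof}

\subsection{Assembling the function}

We have no control over what a staircase does to runs with $\theta\notin P$. We therefore add a \emph{clock} coordinate $t$, which no run can stop, and remove each staircase when $t$ is large. We also use two \emph{teams} of four blocks each, so that one team climbs while the other keeps the objective high. The dimension is thus $n=1+2\cdot4\cdot8=65$.

Fix a smooth nonincreasing $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, which is concave on $[0,\frac12]$ and has $\chi'(\frac14)<0$. Writing $x=(t,\xi^1,\ldots,\xi^{64})$, our function will be
\begin{equation}\label{fdef}
f(x)=\int_t^\infty\phi_0+\sum_{i=1}^{64}\int_{\xi^i}^\infty\phi_i+\sum_{j\geq1}\chi_j(t)S_j(x),
\qquad\chi_j(t)=\chi\bigg(\frac{t-T_j}{\sqrt{H_j}}\bigg).
\end{equation}
Here $S_j(x)=\sum_{p=1}^4S_j^p(z^p)$ involves the four blocks of team $j\bmod2$. The $S_j^p$ come from Lemma~\ref{climb}, with associated $H_j$, $X_j$, $X_j'$ and $E_j$. We call $[T_j,T_j+\sqrt{H_j}]$ the $j$-th \emph{cliff}.

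We start with $\phi_i=\phi_0$ for all $i$, no staircase and $N_0=0$, and proceed by stages. When stage $j\geq1$ begins, all $\phi_i$ are slopes and an iteration index $N_{j-1}$ has been defined. The current function contains the terms $\chi_lS_l$ for $l\leq j-2$ and, if $j\geq2$, the term $S_{j-1}$ without its factor $\chi_{j-1}$. Team $j\bmod2$ is called \emph{active}. Let
\[
P_j=\Big[\frac1{j+1},j+1\Big]\times\Big[0,1-\frac1{j+2}\Big]\times\Big[\frac1{j+2},1-\frac1{j+2}\Big].
\]
Let $B_j$ be the set of points of norm at most $j$ at which, for versions (a) and (b), all components of the current gradient are at least $1/j$ in absolute value. We apply the previous lemmas with $P=P_j$ and $B=B_j$, and a \emph{run} means the sequence generated on the current function for some $(\theta,x_0)\in P_j\times B_j$.

Each change made below alters the gradient only where some coordinate exceeds a threshold that we are free to choose. \emph{We always choose this threshold larger than $j+3$, than the endpoints of all intervals introduced so far, and than all coordinates of all runs up to the largest iteration index named so far.} This is possible by compactness. As a consequence, the gradient on the ball of radius $j$ is already final, $0\in B_j\subset B_{j+1}$, and the runs up to a named index are never altered again.

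\medskip\noindent\textbf{Step 1: wait.}
The partial derivative with respect to $t$ is bounded and is at most $-\phi_0(t)$, since $\chi_l'\leq0\leq S_l$. Thus $t_k$ increases along every run. It tends to infinity, for otherwise its steps would be bounded below by a positive multiple of $\alpha_k$. Once $t_k$ is beyond the existing cliffs, the clock and the 32 active coordinates slide on their slopes.

Choose $\bar X>3$ beyond which the rates of these 33 slopes are equal to $\rho_0$ and at most $\lambda_1$. By Lemma~\ref{forget}, each run reaches an iteration $k\geq k_*$ at which $t_k$ is beyond the cliffs, the 33 coordinates exceed $\bar X$, and their vectors $Z_k$ are in the interior of $Q$. These conditions are open in $(\theta,x_0)$, and they persist by Lemma~\ref{steady}(i). By compactness, they hold for all runs from a common index $K'\geq\max[k_*,N_{j-1}]$.

\medskip\noindent\textbf{Step 2: separate the parameters.}
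Let $\omega$ be a smooth function rising from $0$ to $1$ on an interval $[X,X+1]$, where $X>\bar X$. Beyond $X$, change the rate of the $i$-th coordinate of each active block to
\[
(1-\omega(\xi))\rho_0(\xi)+\omega(\xi)\lambda_iq\xi^{q-1}.
\]
This lies between $\rho_0(\xi)$ and $\lambda_*q\xi^{q-1}\leq2\xi$. By Lemma~\ref{steady}(i), the vectors $Z_k$ remain in $Q$, so that the active coordinates are at least $\frac14\alpha_-b_k$. They therefore all exceed $X+1$ from a common index $K''\geq K'$, from which Lemma~\ref{steady}(ii) applies.

\medskip\noindent\textbf{Step 3: climb.}
Add the staircase $S_j$ given by Lemma~\ref{climb} with $K=K''$ and threshold $X_j$. Choose $K_j>K''$ such that $\frac14\alpha_-b_{K_j}\geq X_j'$. After iteration $K'$, the active blocks interact neither with each other nor with the other variables. If $x_0\notin E_j$, the block singled out in Lemma~\ref{climb}(ii) therefore has the same iterates as before $S_j$ was added. At iteration $K_j$, its first coordinate is at least $X_j'$ and has negative momentum.

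\medskip\noindent\textbf{Step 4: restore the slopes.}
Bring $\omega$ smoothly back to zero on a further interval, so that all $\phi_i$ are again slopes. Beyond $X_j'$, the gradient component of the coordinate just considered is negative, so this coordinate keeps increasing. This can only be changed by the next staircase of its team, which is built at stage $j+2$ and does not affect iterations up to $N_{j+1}$. Hence
\begin{equation}\label{top}
H_j\leq S_j(x_k)\leq4H_j\qquad\mbox{for }K_j\leq k\leq N_{j+1},\ \theta\in P_j\mbox{ and }x_0\in B_j\setminus E_j.
\end{equation}

\medskip\noindent\textbf{Step 5: release the other team.}
If $j=1$, set $N_1=K_1+1$. Otherwise, multiply $S_{j-1}$ by $\chi_{j-1}$, where the threshold $T=T_{j-1}$ is also taken so large that
\begin{equation}\label{Tlarge}
T\geq6\sup_{k\geq0,\,\theta\in P_j}\alpha_k\quad\mbox{and}\quad\phi_0(T/2)\leq4\phi_0\big(T+\sqrt{H_{j-1}}\big).
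\end{equation}
As in Step~1, the clock increases to infinity along every run. By compactness, there is an index $N_j>K_j$ at which all runs are beyond the new cliff. This ends stage $j$.

\medskip
Each $\phi_i$ is modified only finitely often on any bounded interval, and $S_j$ vanishes on the ball of radius $j$. The construction therefore defines a smooth function \eqref{fdef}, and we may state our result.

\begin{theorem}\label{main}
Let $\gamma\in[0,\frac12]$ and one of the versions (a), (b), (c) be given. There exist a smooth function $f:\R^{65}\to[0,\infty)$ with Lipschitz continuous gradient and a set $\mathcal G$ of admissible points, containing the origin, such that the iterates \eqref{adam-m}--\eqref{adam-x} satisfy
\[
\lim_{k\to\infty}f(x_k)=+\infty\quad\mbox{and}\quad\limsup_{k\to\infty}\|g_k\|=+\infty
\]
for all $x_0\in\mathcal G$, $\alpha>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. If $\gamma=0$, then $\mathcal G$ contains almost every admissible point.
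\end{theorem}

\begin{proof}
All terms of \eqref{fdef} are nonnegative, and the integrals are finite because $\phi_i\leq\phi_0$. We next bound the Hessian. The bound $|\phi_i'|\leq|\phi_0'|+2$ passes to the limit. The intervals $[X_j,X_j']$ are disjoint, so that $\sum_j\chi_j\nabla^2S_j$ is block diagonal with norm at most one. The cliffs are also disjoint, so at any point the derivatives of at most one $\chi_j$ are nonzero. Since $0\leq S_j\leq4H_j$ and $\|\nabla^2S_j\|\leq1$, we have $\|\nabla S_j\|^2\leq2S_j\leq8H_j$. Hence
\[
|\chi_j''|\,S_j\leq4\max|\chi''|\quad\mbox{and}\quad|\chi_j'|\,\|\nabla S_j\|\leq\sqrt8\max|\chi'|,
\]
and $\|\nabla^2f\|$ is bounded by an absolute constant.

The sets $B_j$ increase to the set of admissible points. Let $\mathcal G$ consist of the admissible points that belong to only finitely many $E_j$. It contains the origin. If $\gamma=0$, it contains almost every admissible point by Lemma~\ref{climb}(iii) and the Borel--Cantelli lemma.

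Fix $x_0\in\mathcal G$ and $\theta\in\Theta$. Then \eqref{top} applies for all large $j$. Since $T_j$ was chosen after $K_{j+1}$, we have $\chi_j(t_k)=1$ for $k\leq K_{j+1}$. Therefore
\[
f(x_k)\geq S_j(x_k)\geq H_j\geq j\qquad\mbox{for }K_j\leq k\leq K_{j+1},
\]
and $f(x_k)\to+\infty$.

It remains to show that the clock cannot jump over the cliffs. Let $j$ be large, and write $T=T_{j-1}$ and $H=H_{j-1}$. Let $-G_k$ and $-M_k$ be the clock components of $g_k$ and $m_k$, and let $k_0$ be the last index with $t_{k_0}\leq T$. Then $K_j\leq k_0<N_j$. By Step~1 of stage $j$, the clock has $Z_{k_0}\in Q$, and its step at iteration $k_0$ is at most $3\alpha_{k_0}$. From \eqref{Tlarge} we obtain $t_{k_0}\geq T/2$ and
\[
M_{k_0}\leq2\phi_0(T/2)\leq8\phi_0(T+\sqrt H).
\]
Now consider any $k>k_0$ with $t_k\leq T+\frac12\sqrt H$. Then $k<N_j$ and
\[
G_k=\phi_0(t_k)+|\chi_{j-1}'(t_k)|\,S_{j-1}(x_k).
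\]
Since $|\chi'|$ is nondecreasing on $[0,\frac12]$, \eqref{top} and \eqref{Tlarge} give $G_l\leq4G_k$ for $k_0<l\leq k$. As $M_k$ is a convex combination of $M_{k_0}$ and these $G_l$, we have $M_k\leq8G_k$, and thus
\[
t_{k+1}-t_k\leq\frac{8\sup_l\alpha_l}{\sqrt{1-\beta_2}}.
\]
This bound also holds for $k=k_0$. It does not depend on $j$, so it is less than $\frac14\sqrt H$ for large $j$. Some $t_k$ therefore lies in $[T+\frac14\sqrt H,T+\frac12\sqrt H]$, and there
\[
\|g_k\|\geq G_k\geq|\chi'(\tfrac14)|\sqrt H\geq|\chi'(\tfrac14)|\sqrt{j-1}.
\]
Letting $j$ tend to infinity completes the proof.
\end{proof}

\subsection{Comments}

In versions (a) and (b), multiplying $f$ by a positive constant does not change the iterates, so the Lipschitz constant of the gradient may be made as small as desired. Since ADAM acts componentwise and our functions are nonnegative, we may also add finitely many of them in separate variables. One function then serves for all three versions and for both $\gamma=0$ and $\gamma=\frac12$. RMSProp is included as the case $\beta_1=0$. We have not tried to minimize the dimension, and we do not treat $\beta_2=0$, for which the iteration may break down.

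Several natural strengthenings of the theorem are false. To see this, take version (a) with $\beta_1=0$, and any $f\geq0$ whose gradient is $L$-Lipschitz. Each component of the step is at most $\alpha_k/\sqrt{1-\beta_2}$ in absolute value, which gives the standard bound
\begin{equation}\label{descent}
f(x_{k+1})\leq f(x_k)-\alpha_k\sum_{i=1}^n\frac{[g_k]_i^2}{\sqrt{[v_k]_i}}+C\alpha_k^2,\qquad C=\frac{nL}{2(1-\beta_2)}.
\end{equation}

\emph{The range of $\gamma$ cannot be enlarged.} If $\gamma>\frac12$, then \eqref{descent} shows that $f(x_k)$ is bounded.

\emph{The upper limit in \eqref{goal} cannot be replaced by a limit.} Componentwise, we have $(1-\beta_2)g_k^2/\sqrt{v_k}\geq\sqrt{v_k}-\sqrt{\beta_2v_{k-1}}$ and $\sqrt{v_k}\geq\sqrt{1-\beta_2}\,|g_k|$. Summing \eqref{descent} then yields
\[
\sum_{k\leq N}\alpha_k\|g_k\|=O\Big(1+\sum_{k\leq N}\alpha_k^2\Big).
\]
Thus $\liminf\|g_k\|$ is finite for $\gamma=0$ and zero for $\gamma\in(0,\frac12]$. Theorem~\ref{main} is therefore consistent with the guarantees of \cite{Zhanetal22,Zhanetal26}. It shows that, for their stepsizes and even without noise, no problem-dependent choice of $\theta$ extends these guarantees to the last iterate, or keeps the objective bounded.

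\emph{A smooth example cannot have bounded level sets.} Suppose that $f$ does; we argue in the spirit of \cite{JoszLai24}. By Sard's theorem and compactness, there are $c>f(x_0)$ and $\delta>0$ such that $\|\nabla f\|\geq\delta$ on $\{c\leq f\leq c+\delta\}$. Let $G$ bound $\|\nabla f\|$ on $\{f\leq c+\delta\}$. As long as the iterates remain in this last set, $[v_k]_i\leq G^2$. If $C\alpha^2\leq\delta$ and $C\alpha\leq\delta^2/G$, induction in \eqref{descent} shows that they never leave it.

\emph{A regularizing constant cannot be allowed for all stepsizes.} If $\sqrt{v_k}$ is replaced by $\sqrt{v_k}+\epsilon$ with $\epsilon>0$, then $f(x_k)$ is nonincreasing whenever $\alpha\leq2\epsilon/L$. What remains true for our function, by continuity of each iterate in $\epsilon$, is that $\sup_kf(x_k)$ and $\sup_k\|g_k\|$ tend to infinity as $\epsilon\to0$, for every $\theta\in\Theta$ and $x_0\in\mathcal G$.

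Finally, the failure is caused by the forgetting in \eqref{adam-v}. Consider Adagrad, where $m_k=g_k$, $\alpha_k=\alpha$ and $v_k=\varsigma+\sum_{l\leq k}g_l^2$ for some $\varsigma>0$. The usual argument (see \cite{WardWuBott20} for the scalar version) gives
\[
0\leq f(x_{k+1})\leq f(x_0)-\alpha\sum_{i=1}^n\Big(\sqrt{[v_k]_i}-\sqrt\varsigma\Big)+\frac{L\alpha^2}2\sum_{i=1}^n\log\frac{[v_k]_i}\varsigma,
\]
so that $v_k$ and $f(x_k)$ are bounded. On the function of Theorem~\ref{main}, Adagrad thus drives the gradient to zero for every stepsize, while ADAM does so for none.

\end{document}
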